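# How Soon Can "Nearest Neighbor" Become Meaningless?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Beyer, Goldstein, Ramakrishnan and Shaft [5] showed that for many workloads, in high enough dimension, the farthest of $n$ data points is at most $1+\varepsilon$ times as far from the query as the nearest one. They studied how high the dimension must be by simulating distributions with independent dimensions. Their example of identical but dependent dimensions, points on a diagonal, escapes the effect altogether. This suggests a question: *Can dependence between identical dimensions bring the effect on sooner than independence does, and what is the smallest dimension in which it can occur?*

We take "identical" to mean *exchangeable*: permuting the dimensions does not change the distribution. Queries follow the same distribution as the data. Our contributions are the following.

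- We determine the smallest such dimension, with its leading constant, for every $L_p$ metric with $1\le p<\infty$. For large $n$ and small $\varepsilon$ it is
$$\frac{8\ln n}{\varepsilon^2\ln(1/\varepsilon)}\ \text{ in } L_1,\qquad\qquad (6.17\ldots)\,\frac{\ln n}{p^2\varepsilon^2}\ \text{ in } L_p \text{ for } p\ge2 .$$
The logarithmic saving occurs exactly when $p<2$.

- We identify workloads that attain these values. For $p<2$ the feature values follow Zipf's law. For $p\ge 2$ they form sparse binary vectors.

- We show that independent dimensions always need order $\varepsilon^{-2}\ln n$. For $p<2$, dependence therefore lowers the threshold by an unbounded factor.

- For $p<2$, we show that dropping exchangeability saves at most one more logarithm. This improves both known bounds on the dimension needed for $n$ nearly equidistant points in $L_1$, and narrows the gap between them from a factor $\varepsilon^{-1}\ln(1/\varepsilon)$ to a factor $\ln(1/\varepsilon)$.

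## 2 On the Role of Dependence

Some link between queries and data is needed for the question to have content. Otherwise one can put the data on a circle and the query at its center. Drawing both from one distribution rules this out.

Here is an informal reason why dependence matters. The $L_1$ distance between nonnegative vectors is the sum of their norms minus twice their overlap $\sum_i\min(x_i,y_i)$. With independent dimensions, skewed feature values make the norms fluctuate, and this creates contrast. If every point is a rearrangement of one vector, the norms do not fluctuate at all.

Consider random rearrangements of $(1,\frac12,\dots,\frac1T)$. The norm is about $\ln T$, and the overlap has variance of order $(\ln T)/T$. The relative variance of the distance is thus of order $1/(T\ln T)$ rather than $1/T$. Each coordinate is being reused at about $\ln T$ different scales.

To keep all $n$ distances in a narrow range we need large deviation estimates, and these limit the useful $T$ to about $1/\varepsilon$. Most of our work goes into showing that no other exchangeable workload does better.

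## 3 The Threshold Dimension

Following [5], we write $P[\cdot]$ for probability, $\mathcal E[\cdot]$ for expectation and $d$ for the $L_p$ distance. The value $1\le p<\infty$ is fixed, and implicit constants may depend on it.

**Definition 1**

$F$: *A workload, that is, a distribution on $\mathbb R^m$.*

$\vec Q,\vec X_1,\dots,\vec X_n$: *The query and the data points, drawn independently from $F$.*

$\mathrm{DMIN},\mathrm{DMAX}$: *The least and the greatest of the distances $d(\vec Q,\vec X_i)$.*

$(n,\varepsilon)$-meaningless: *A workload with $P[\,0<\mathrm{DMAX}\le(1+\varepsilon)\mathrm{DMIN}\,]\ge\frac12$.*

$M_p(n,\varepsilon)$: *The least $m$ for which an $(n,\varepsilon)$-meaningless workload exists.*

$M^{\rm ex}_p(n,\varepsilon)$: *The same, among exchangeable workloads.*

The event in this definition is the event $J_{m,\varepsilon}=n$ of [5], excluding the case in which all points coincide. We write $f\sim g$ if $\lim_{\varepsilon\to0}\limsup_{n\to\infty}|f/g-1|=0$. Let $h(z)=z\ln z-z+1$, and put
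$$\gamma=\max_{z>1}\frac{h(z)}{z^2}=0.1619\ldots,\qquad c_p=\frac p8\int_{-\infty}^{\infty}\frac{(1+|y|^p-|1-y|^p)^2}{|y|^{p+1}}\,dy\quad(1\le p<2).$$
In particular, $c_1=1$. Our main result follows.

**Theorem 1** *The threshold dimension for exchangeable workloads satisfies*
$$M_p^{\rm ex}(n,\varepsilon)\sim\begin{cases}\dfrac{8c_p}{p^2}\cdot\dfrac{\ln n}{\varepsilon^2\ln(1/\varepsilon)}, & 1\le p<2,\\[3mm] \dfrac1{\gamma p^2}\cdot\dfrac{\ln n}{\varepsilon^2}, & p\ge2.\end{cases}$$

As in [5], it is convenient to use
$$\delta=\frac{(1+\varepsilon)^p-1}{(1+\varepsilon)^p+1}=(1+o(1))\frac{p\varepsilon}2 .$$
Distances whose $p$-th powers lie in $[1-\delta,1+\delta]$ differ by a factor of at most $1+\varepsilon$. Theorem 1 then says that $M_p^{\rm ex}\sim(\ln n)/R_p(\delta)$, where
$$R_p(\delta)=\frac{\delta^2\ln(1/\delta)}{2c_p}\quad(p<2),\qquad R_p(\delta)=4\gamma\delta^2\quad(p\ge2).$$
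Section 3.1 proves the upper bounds, and Section 4 proves the lower bounds. We first record two tools.

**Rounding.** For $0<\xi<1$, the *$\xi$-grid* consists of $0$ and the numbers $\pm\xi m^{-1/p}(1+\xi)^j$, $j=0,1,\dots$. Rounding toward zero to this grid changes $x_i$ by at most $\xi(|x_i|+m^{-1/p})$. Hence it moves $\vec x$ by at most $\xi(\|\vec x\|_p+1)$.

**A kernel for $p<2$.** By Schoenberg's theorem [16], there is a map $\Phi$ from $\mathbb R$ into a Hilbert space with $\Phi(0)=0$ and $\|\Phi(x)-\Phi(y)\|^2=|x-y|^p$. Write
$$K(x,y)=\langle\Phi(x),\Phi(y)\rangle=\tfrac12\left(|x|^p+|y|^p-|x-y|^p\right),\qquad \rho(y)=\frac{K(1,y)}{|y|^{p/2}} .$$
For $x,y\ne0$ we have $K(x,y)=|xy|^{p/2}\rho(y/x)$. Also $|\rho|\le1$, $\rho(y)=\rho(1/y)$, and $\rho(y)=O(|y|^{1-p/2})$ near $0$. Therefore
$$\int|\rho(y)|\frac{dy}{|y|}<\infty,\qquad \Lambda:=\int\rho(y)^2\frac{dy}{|y|}=\frac{2c_p}p. \tag{1}$$

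### 3.1 Workloads That Attain the Threshold

#### 3.1.1 Sparse Binary Dimensions, for $p\ge2$

Let $z=4.92\ldots$ attain the maximum defining $\gamma$. Put $\beta=1-(1+\varepsilon)^{-p}=2\delta/(1+\delta)$. Let $F$ be uniform on the $0/1$ vectors with $k=\lfloor\beta m/z\rfloor$ ones.

Two such vectors with $W$ common ones satisfy $d^p=2(k-W)$. It therefore suffices that every data point shares at most $\beta k$ ones with the query.

The variable $W$ is hypergeometric, with mean $k^2/m\le\beta k/z$. The Chernoff bound holds for sampling without replacement [12], and gives
$$P[W>\beta k]\le\exp\left(-\frac{\beta k}z\,h(z)\right)=\exp\left(-\gamma\beta^2m+O(1)\right).$$
By a union bound, $M_p^{\rm ex}\le(\ln n+O(1))/(\gamma\beta^2)$, as required.

#### 3.1.2 Zipf Dimensions, for $p<2$

Let $T=\lfloor1/(\delta\ln(1/\delta))\rfloor$, and let $\mu$ be uniform on the $2T$ numbers $\pm j^{-1/p}$, $1\le j\le T$. For $m$ divisible by $2T$, let $F$ be uniform on the vectors containing each of these numbers equally often.

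**Step 1.** We compute moments for independent $X,Y\sim\mu$, as $\delta\to0$. We have $\mathcal E[|X|^p]=(\ln T+O(1))/T$ and $|\mathcal E[K(X,Y)]|\le\mathcal E[|X|^{p/2}]^2\le4/T$. Hence
$$\Delta:=\mathcal E[|X-Y|^p]=(2+o(1))\frac{\ln T}T .$$
Put $\psi(t)=\frac12\left(\rho(t^{1/p})^2+\rho(-t^{1/p})^2\right)$. By (1), $\int_0^\infty\psi(t)\,dt/t=c_p$. The function $\psi(t)/t$ is continuous and has a nonincreasing integrable majorant. So the Riemann sums $\sum_{l\ge1}\psi(l/j)/l$ tend to $c_p$ as $j\to\infty$, and
$$\mathcal E[K(X,Y)^2]=\frac1{T^2}\sum_{j,l\le T}\frac{\psi(l/j)}{jl}\le v,\qquad\text{where } v=(c_p+o(1))\frac{\ln T}{T^2}.$$

**Step 2.** All points of the workload have the same norm. For independent $\vec Q,\vec X\sim F$, this gives
$$d(\vec Q,\vec X)^p=m\Delta-2Z,\qquad Z=\sum_{i=1}^m\big(K(Q_i,X_i)-\mathcal E[K(X,Y)]\big).$$
We need $|Z|\le ma$, where $a=\delta\Delta/2$. Note that $a/v=O(\delta T)\to0$ and
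$$\frac{a^2}{2v}=(1+o(1))R_p(\delta). \tag{2}$$

**Step 3.** The workload $F$ is the product measure $\mu^m$ conditioned on its most likely histogram. That histogram has probability at least $(m+1)^{-2T}$. Since $|K(Q_i,X_i)|\le1$, Bernstein's inequality for the product measure gives
$$P[\,|Z|>ma\,]\le2(m+1)^{4T}\exp\left(-\frac{ma^2}{2v+4a/3}\right).$$
For fixed $\varepsilon$ the prefactor is polynomial in $m$. A union bound over the $n$ data points, together with (2), proves the upper bound in Theorem 1. ■

## 4 No Exchangeable Workload Is Faster

We reduce the lower bound to a statement about distributions on the line. The first obstacle is that the range containing the distances may depend on the query.

**Lemma 2** *Let $F$ be $(n,\varepsilon)$-meaningless, with $n\ge216$, and let $j\ge1$ be an integer. There are $r>0$ and a set $G$ with $F(G)\ge1/(12j)$ such that, for $\vec X\sim F$ and every $\vec q\in G$,*
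$$P\left[d(\vec q,\vec X)\notin[r,(1+\varepsilon)^{1+1/j}r]\right]\le6/n .$$
*If $F$ is exchangeable, $G$ can be taken invariant under permutations of the dimensions.*

**Proof:** Let $G_0$ be the set of queries for which the event in Definition 1 has conditional probability at least $\frac14$. Then $F(G_0)\ge\frac13$.

For $\vec q\in G_0$, let $r(\vec q)$ be the least $a$ with $P[d(\vec q,\vec X)\le a]\ge3/n$. Let $b$ be the greatest number with $P[d(\vec q,\vec X)\ge b]\ge3/n$. With probability at least $1-2e^{-3}>\frac34$, we have both $\mathrm{DMIN}\le r(\vec q)$ and $\mathrm{DMAX}\ge b$. This event meets the event in Definition 1, so $r(\vec q)>0$ and $b\le(1+\varepsilon)r(\vec q)$. Thus $d(\vec q,\vec X)$ misses the window $[r(\vec q),(1+\varepsilon)r(\vec q)]$ with probability at most $6/n$.

The probability that two independent points lie in $G_0$ and have disjoint windows is therefore at most $12/n$. So the window of some $\vec q_0\in G_0$ meets the windows of a subset of $G_0$ of measure at least $\frac13-\frac{36}n\ge\frac16$. On this subset, $r(\cdot)$ is within a factor $1+\varepsilon$ of $r(\vec q_0)$.

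Cut that range into $2j$ intervals of ratio $(1+\varepsilon)^{1/j}$, and let $G$ be the heaviest of their preimages in $G_0$. If $F$ is exchangeable, both $G_0$ and $r(\cdot)$ are invariant. ■

Let $\mu$ be a finitely supported distribution on $\mathbb R$, and let $X,Y\sim\mu$ be independent. A *coupling* of $\mu$ is a joint distribution with both marginals equal to $\mu$. We describe it by its density $g\ge0$ with respect to $\mu\times\mu$, so that $\mathcal E[g(x,Y)]=\mathcal E[g(X,y)]=1$. Its mutual information and its cost are
$$I(g)=\mathcal E[h(g(X,Y))],\qquad \mathrm{cost}(g)=\mathcal E[g(X,Y)\,|X-Y|^p].$$

**Lemma 3** *Fix $0<\eta\le1$. For all sufficiently small $\delta$, every finitely supported $\mu$ has a coupling $g$ with*
$$I(g)\le(1+\eta)R_p(\delta)\qquad\text{and}\qquad|\mathrm{cost}(g)-1|>\delta .$$

We first deduce the theorem from this lemma.

### 4.1 Proof of the Lower Bound in Theorem 1

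Fix $\eta$, and let $\varepsilon$ be small enough that Lemma 3 applies to $\delta'=(1+\eta)\delta<1$. Let $F$ be exchangeable and $(n,\varepsilon)$-meaningless, with $n$ large. Constants in this proof may depend on $\varepsilon$ and $\eta$.

**Step 1.** We confine the workload to a ball. Apply Lemma 2 with $j$ large, and rescale, so that its window lies strictly inside $[(1-\delta')^{1/p},(1+\delta')^{1/p}]$. Replace $F$ by its conditional distribution on $G$, which is still exchangeable. For every $\vec q\in G$, the window is now missed with probability $O(1/n)$.

The ball of radius $2$ about any point of $G$ has measure above $\frac12$. So a point $\vec q\in G$ is within distance $4$ of each of its rearrangements. By convexity it is within distance $4$ of their average, which is a constant vector. Translate this vector to the origin. Then $P[\|\vec X\|_p\le6]\ge\frac12$.

**Step 2.** We pass to the rearrangements of a single vector. Round the points of this ball to the $\xi$-grid. Choose $\xi$ so small that any distance in the window satisfies $|d^p-1|\le\delta'$ after rounding.

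Only $s=O(\ln(m+1))$ grid values occur, so some histogram has probability at least $\frac12(m+1)^{-s}$. By exchangeability, all rounded vectors with this histogram are equally likely. Two independent uniform vectors $\vec U,\vec V$ with this histogram therefore satisfy
$$P\left[|d(\vec U,\vec V)^p-1|>\delta'\right]=O\big((m+1)^s/n\big). \tag{3}$$

**Step 3.** Let $\mu$ be the empirical distribution of the numbers $m^{1/p}U_i$. The empirical distribution of the pairs $(m^{1/p}U_i,m^{1/p}V_i)$ is a coupling of $\mu$, and its cost is $d(\vec U,\vec V)^p$.

Take the coupling that Lemma 3 supplies for $\delta'$, and multiply its table of probabilities by $m$. Consider the tables with the same margins whose entries lie between the floors and ceilings of these entries. They form a network flow polytope, whose vertices are integral. Cost is linear, so some vertex gives a coupling $g$ that still has $|\mathrm{cost}(g)-1|>\delta'$. Each probability has moved by at most $1/m$, so
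$$I(g)\le(1+\eta)R_p(\delta')+s^2(1+\ln m)/m .$$

**Step 4.** The number of sequences of length $m$ over $t$ symbols with a given histogram of entropy $H$ lies between $(m+1)^{-t}e^{mH}$ and $e^{mH}$ [7]. Hence the empirical coupling equals $g$ with probability at least $(m+1)^{-s^2}e^{-mI(g)}$. Comparing with (3),
$$\ln n\le m(1+\eta)R_p(\delta')+O(\ln^3(m+1)).$$
Letting $n\to\infty$, then $\varepsilon\to0$, and then $\eta\to0$ completes the proof. ■

### 4.2 Proof of Lemma 3

Suppose that the lemma fails for a sequence $\delta\to0$ and distributions $\mu=\mu_\delta$. All limits below are along this sequence. Put $R=(1+\eta)R_p(\delta)$. Every coupling with $I\le R$, including $g=1$, then has cost in $[1-\delta,1+\delta]$.

Translate $\mu$ to have median $0$. Then $\mathcal E[|X|^p]\le2\,\mathcal E[|X-Y|^p]\le3$. Define
$$T=\frac1{\delta\ln^2(1/\delta)}\quad(p<2),\qquad T=\delta^{-3/2}\quad(p\ge2).$$
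Let $A=\{|x|^p>T\}$ and $B=\{|x|^p\le6\}$. Then $\mu(A)\le3/T$ and $\mu(B)\ge\frac12$.

**Step 1.** We show that $w:=\mathcal E[|X|^p1_A(X)]$ tends to $0$.

Divide $A$ into cells according to the sign of $x$ and the integer $k\ge0$ with $2^kT<|x|^p\le2^{k+1}T$. A cell with index $k$ has mass at most $3/(2^kT)$. Ignore cells of mass zero. Fix $\kappa\ge1$, put $t=\kappa\delta$, and define
$$g=\begin{cases}1+t/\mu(C)&\text{on } C\times C,\text{ for each cell } C,\\ 1-t/\mu(B)&\text{on } (A\times B)\cup(B\times A),\\ 1+t\mu(A)/\mu(B)^2&\text{on } B\times B,\\ 1&\text{elsewhere.}\end{cases}$$
This is a coupling for small $\delta$. We have $h(1+u)\le u^2$ for $u\ge-1$, and $h(1+u)\le u^{3/2}$ for $u\ge0$. Therefore
$$I(g)\le t^2\left(2\sum_{k\ge0}\min\left\{1,\sqrt{\frac3{2^kT\delta}}\right\}+8\mu(A)\right).$$
The bracket is $O(\ln\ln(1/\delta))$ for $p<2$, and $o(1)$ for $p\ge2$. In both cases $I(g)=o(R)$.

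Let $a_C$ be the mean of $|x|^p$ on the cell $C$. The conditional mean of $|X-Y|^p$ is at most $a_C$ on $C\times C$. It is at least $(1-o(1))a_C$ on $C\times B$, uniformly in $C$, and it is $O(1)$ on $B\times B$. Thus
$$\mathrm{cost}(1)-\mathrm{cost}(g)\ge(1-o(1))\,t\sum_C\mu(C)a_C=(1-o(1))\,\kappa\delta w .$$
The left side is at most $2\delta$. Since $\kappa$ was arbitrary, $w\to0$.

**Step 2.** We discard $A$. Let $\mu_0$ be $\mu$ conditioned on the complement of $A$. A coupling of $\mu_0$ extends to one of $\mu$ by setting its density to $1$ whenever an argument lies in $A$. This multiplies mutual informations and differences of costs by $(1-\mu(A))^2$. Also,
$$\mathcal E[|X-Y|^p1_A(X)]\le2^{p-1}(w+3\mu(A))\to0 .$$

From now on let $X,Y\sim\mu_0$. We have $|X|^p\le T$ and $\mathcal E[|X-Y|^p]\to1$. Any two couplings $g_+,g_-$ of $\mu_0$ with $I(g_\pm)\le R$ satisfy
$$|\mathrm{cost}(g_+)-\mathrm{cost}(g_-)|\le(2+o(1))\delta. \tag{4}$$
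We will contradict (4). Put $\alpha=1+\eta/4$, so that $1<\alpha^2<1+\eta$.

**Step 3.** Suppose that $p<2$. Let $\bar\Phi$ and $\Sigma$ be the mean and the covariance operator of $\Phi(X)$, and put
$$f(x,y)=2\langle\Phi(x)-\bar\Phi,\Phi(y)-\bar\Phi\rangle,\qquad V=\mathcal E[f(X,Y)^2]=4\|\Sigma\|_{\rm HS}^2,$$
where HS denotes the Hilbert–Schmidt norm. In this step we prove that
$$V\ge(c_p-o(1))/\ln T. \tag{5}$$

The quantity $V$ is unchanged by translation. So, for this step, translate $\mu_0$ to have median $0$, which leaves $|X|^p\le2^pT$. Write $\mu_0$ as an equal mixture of distributions on $[0,\infty)$ and $(-\infty,0]$, and let $\Phi_+,\Phi_-$ be the corresponding means of $\Phi$. Since $p\ge1$, we have $K(x,y)\le0$ whenever $xy\le0$. Hence $\langle\Phi_+,\Phi_-\rangle\le0$, and
$$\|\bar\Phi\|^2=\tfrac14\|\Phi_++\Phi_-\|^2\le\tfrac14\|\Phi_+-\Phi_-\|^2\le\|\Sigma\|_{\rm op}\le\|\Sigma\|_{\rm HS}.$$
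The second inequality is the law of total variance.

We test $\Sigma$ against the positive operator
$$S=\int_{(\ln T)^{-2}\le|y|^p\le T\ln T}\frac{\Phi(y)\otimes\Phi(y)}{|y|^p}\,\frac{dy}{|y|}.$$
It has the same nonzero spectrum as the integral operator with kernel $\rho(y/y')$ on this range, under the measure $dy/|y|$. By (1) and Schur's test,
$$\|S\|_{\rm op}=O(1),\qquad\|S\|_{\rm HS}^2\le(1+o(1))\frac{2\Lambda}p\ln T .$$
Moreover, $\langle S\Phi(x),\Phi(x)\rangle=|x|^p\int\rho(y/x)^2\,dy/|y|$, with the integral over the same range. This equals $(\Lambda-o(1))|x|^p$, uniformly for $1/\ln T\le|x|^p\le2^pT$. Finally,
$$\mathcal E[|X|^p]=\tfrac12\mathcal E[|X-Y|^p]+\|\bar\Phi\|^2\ge\tfrac12-o(1).$$
Combining these facts,
$$\frac\Lambda2-o(1)\le\mathcal E[\langle S\Phi(X),\Phi(X)\rangle]=\operatorname{tr}(S\Sigma)+\langle S\bar\Phi,\bar\Phi\rangle\le\big(\|S\|_{\rm HS}+\|S\|_{\rm op}\big)\|\Sigma\|_{\rm HS}.$$
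Squaring gives $V\ge(p\Lambda/2-o(1))/\ln T$, which is (5).

**Step 4.** We finish the case $p<2$. Let $g_\pm=1\pm\alpha\delta f/V$. The function $f$ has mean zero in each variable, and $|f|=O(T)$. By (5), $|g_\pm-1|=O(\delta T\ln T)=o(1)$. So $g_\pm$ are couplings, and
$$I(g_\pm)=\left(\tfrac12+o(1)\right)\frac{\alpha^2\delta^2}V\le(\alpha^2+o(1))R_p(\delta)<R .$$
Now $|x-y|^p+f(x,y)$ is a function of $x$ plus a function of $y$. Hence $\mathcal E[f(X,Y)|X-Y|^p]=-V$. The two costs differ by $2\alpha\delta$, contradicting (4).

**Step 5.** Suppose that $p\ge2$. Translate $\mu_0$ to have mean $0$, and let $\sigma^2$ be its variance. We claim that
$$-\mathcal E[XY|X-Y|^p]\ge\sigma^2\,\mathcal E[|X-Y|^p]. \tag{6}$$
With a third independent copy $Z$, this says that $\mathcal E[|X-Y|^p(Z-X)(Z-Y)]\le0$. Take three real numbers with consecutive gaps $a,b\ge0$, and sum the integrand over the three choices of $Z$. The result is
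$$ab(a+b)\left(a^{p-1}+b^{p-1}-(a+b)^{p-1}\right),$$
which is nonpositive because $p\ge2$. This proves (6).

Let $L$ be the largest value of $|X|$. Then $L^p\le2^pT$, and $L^{p-2}\sigma^2\ge\mathcal E[|X|^p]\ge2^{-p}-o(1)$. It follows that $L^2/\sigma^2=O(T)$.

**Step 6.** A linear perturbation of the density could now be negative, so we use a nonlinear one:
$$\theta(u)=\begin{cases}0,&u\le-4,\\(1+u/4)^2,&|u|\le4,\\u,&u\ge4.\end{cases}$$
We have $\theta(u)=1+u/2+\omega(u)$, where $\omega$ is even and $0\le\omega(u)\le u^2/16$. We also have
$$h(\theta(u))\le\gamma u^2. \tag{7}$$
For $u\ge4$ this is the definition of $\gamma$. For $u\le-4$ it follows from $h(0)=1<h(4)\le16\gamma$. For the remaining range, $\varphi(v)=h((1+v)^2)$ has $\varphi(0)=\varphi'(0)=0$, and $\varphi''(v)=4+4\ln(1+v)$ is increasing. So $\varphi(v)/v^2$ is increasing, and for $|v|\le1$ it is at most $h(4)\le16\gamma$. Taking $v=u/4$ gives (7).

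**Step 7.** Put
$$t=2\alpha\delta,\qquad u(x,y)=-\frac{txy}{\sigma^2},\qquad s(x)=\mathcal E[\omega(u(x,Y))],\qquad\bar s=\mathcal E[s(X)].$$
Then $0\le s(x)\le t^2x^2/(16\sigma^2)=O(\delta^{1/2})$, and $\bar s\le t^2/16$. With $\tau=\delta^{1/4}$, define
$$g_\pm(x,y)=\frac{\theta(\pm u(x,y))+\tau-s(x)-s(y)+\bar s}{1+\tau}.$$
These functions are symmetric, and nonnegative for small $\delta$. Since $\mathcal E[\theta(\pm u(x,Y))]=1+s(x)$, they are couplings.

Each is a convex combination of $\theta(\pm u)$ and $1-(s(x)+s(y)-\bar s)/\tau$, with weights in the ratio $1:\tau$. Convexity of $h$, the bound $h(1+v)\le v^2$, and (7) give
$$I(g_\pm)\le\gamma t^2+\frac{2\,\mathcal E[s(X)^2]}\tau=(\gamma+o(1))t^2<R .$$
On the other hand, $g_+-g_-=u/(1+\tau)$. By (6), the two costs differ by at least $(2\alpha-o(1))\delta$. This contradicts (4). ■

## 5 Other Classes of Workloads

### 5.1 Independent Dimensions

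The logarithmic saving in Theorem 1 requires dependence. This remains true if the marginal distributions differ from one another and are tuned to $n$ and $\varepsilon$.

**Theorem 4** *For small $\varepsilon$ and large $n$, every $(n,\varepsilon)$-meaningless workload with independent dimensions has $m=\Omega(\varepsilon^{-2}\ln n)$.*

**Proof:** Apply Lemma 2 with $j=1$, and rescale so that $r=1$. The window for $d^p$ is $[1,1+\beta]$, with $\beta=O(\varepsilon)$. Take independent $\vec Q,\vec X,\vec Y\sim F$, and put $a_i=|Q_i-X_i|^p-|Q_i-Y_i|^p$. Then
$$P\Big[\vec Q\in G,\ \sum_ia_i>\beta\Big]\le12/n. \tag{8}$$

Among three real numbers, the smallest distance is at most half the largest. So the sum of $|a_i|$ over the three choices of which point is the query is at least $|Q_i-X_i|^p$. With probability at least $12^{-3}-6/n$, all three points lie in $G$ and $d(\vec Q,\vec X)\ge1$. By symmetry, the event $\{\vec Q\in G,\ \|\vec a\|_1\ge\frac13\}$ has probability bounded below by a positive constant.

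Swapping $X_i$ with $Y_i$ preserves both this event and the joint distribution, and it changes the sign of $a_i$. We may therefore give the $a_i$ independent random signs. Montgomery-Smith's theorem [14] implies that, for an absolute constant $C$, any $\vec a\ne0$ and $0<t\le\sqrt m$,
$$P\left[\sum_i\pm a_i>\frac{t\|\vec a\|_1}{C\sqrt m}\right]\ge C^{-1}e^{-Ct^2}.$$
Take $t=3C\beta\sqrt m$ and compare with (8). This gives $\ln n=O(1+\varepsilon^2m)$. ■

### 5.2 Arbitrary Dimensions

Without any symmetry, the question becomes one about finite point sets. Let $U_p(N,\varepsilon)$ be the least dimension containing $N$ points whose pairwise $L_p$ distances all lie in $[1,1+\varepsilon]$.

**Theorem 5** *Let $1\le p<2$. There are constants $c,C>0$ such that, for small $\varepsilon$ and all $N\ge\varepsilon^{-3}$,*
$$\frac{c\ln N}{\varepsilon^2\ln^2(1/\varepsilon)}\le U_p(N,\varepsilon)\le\frac{C\ln N}{\varepsilon^2\ln(1/\varepsilon)}.$$
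*The same bounds, with $n$ in place of $N$, hold for $M_p(n,\varepsilon)$ when $n\ge\varepsilon^{-6}$.*

**Proof:**

**Step 1.** For the upper bounds we use Bernstein's inequality for permutations [4, Chapter 4]. If $|b_{ij}|\le1$ and $\pi$ is a uniform permutation of $\{1,\dots,m\}$, then $\sum_ib_{i\pi(i)}$ deviates from its mean by more than $x$ with probability at most
$$4\exp\left(-\frac{c'x^2}{m^{-1}\sum_{i,j}b_{ij}^2+x}\right),$$
where $c'>0$ is an absolute constant.

The variable $Z$ of Section 3.1.2 is such a centered sum. By (2), $P[|Z|>ma]\le4\exp(-\Omega(mR_p(\delta)))$. A union bound over all pairs, or over the $n$ data points, gives both upper bounds. Rounding $m$ up to a multiple of $2T$ adds only $O(1/\varepsilon)$.

**Step 2.** For the lower bound, take $N$ points with $|d^p-1|\le\delta$ for all pairs, and translate one of them to the origin. All of them then satisfy $\|\vec x\|_p^p\le2$. Round them to the $\xi$-grid with $\xi=\frac1{24}$. This moves each point by at most $\frac18$.

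Call a grid value $y$ *large* if $|y|^p>1/(\delta^2m)$. Only $O(\ln(1/\delta))$ grid values are not large. Label these $0$, and label the large values $\pm1,\pm2,\dots$ by sign and magnitude.

A value with label $\pm l$ has $|y|^p\ge\xi l/(\delta^2m)$. So the labels of a point form an integer vector of $L_1$ norm at most $b=2\delta^2m/\xi$. The number of such vectors is at most
$$\big(e(2m+b)/b\big)^b=\exp\big(O(\delta^2m\ln(1/\delta))\big).$$
Keep a largest class of points with the same label vector, and let $N'$ be its size. We will show that
$$\ln N'\le2\ln(1/\delta)+O\big(\delta^2m\ln^2(1/\delta)\big). \tag{9}$$
We may assume that $N'\ge1/\delta$.

**Step 3.** Apply $\Phi$ to each coordinate of the unrounded points of this class, and subtract the mean of the images. This gives vectors $v_1,\dots,v_{N'}$ in a Hilbert space. Double centering their matrix of squared distances shows that their Gram matrix is $\frac12\mathrm{Id}+E$, where
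$$|E_{ij}|\le2\delta+\frac1{2N'}\le3\delta .$$

Within the class, each rounded coordinate takes $O(\ln(1/\delta))$ values. So the images of the rounded points, together with the subtracted mean, span a subspace of dimension $D=O(m\ln(1/\delta))$. Each $v_i$ has squared distance at most $\frac18$ from this subspace.

Let $\Gamma$ be the Gram matrix of the projections of the $v_i$ onto it. Then $\frac14\le\Gamma_{ii}\le1$, and $\frac12\mathrm{Id}+E-\Gamma$ is positive semidefinite.

**Step 4.** The off-diagonal entries of $\Gamma$ need not be small, but we can bound their high moments. Let $k=\lceil1152e\,\delta^2D\rceil$, which is at most $D$ for small $\delta$. Define $\lambda>0$ by $\lambda^{2k}=(N')^{-2}\sum_{i,j}\Gamma_{ij}^{2k}$.

The matrix with entries $\Gamma_{ij}^{2k-1}$ is positive semidefinite, by the Schur product theorem. Its inner product with $\frac12\mathrm{Id}+E-\Gamma$ is therefore nonnegative. With Hölder's inequality, this gives
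$$\lambda^{2k}\le\frac1{2N'}+3\delta\lambda^{2k-1}. \tag{10}$$

The matrix with entries $\Gamma_{ij}^k$ has trace at least $N'4^{-k}$, and rank at most $\binom{D+k-1}k\le(2eD/k)^k$. The sum of its squared entries is at least its squared trace divided by its rank. Hence
$$\lambda^2\ge\frac k{32eD}\ge36\delta^2 .$$
Now (10) gives $N'\le\lambda^{-2k}\le\delta^{-2k}$, which proves (9).

By the count in Step 2, the bound (9) also holds for $N$. Since $N\ge\varepsilon^{-3}$, the lower bound on $U_p$ follows.

**Step 5.** Given an $(n,\varepsilon)$-meaningless workload, apply Lemma 2 with $j=1$. Draw $\lfloor\sqrt n/6\rfloor$ points from the conditional distribution on $G$. Each pair misses the window with probability at most $72/n$, so with positive probability no pair does. Therefore $M_p(n,\varepsilon)\ge U_p(\lfloor\sqrt n/6\rfloor,3\varepsilon)$, which gives the last claim. ■

## 6 Comparison with Earlier Work

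Work following [5] has mostly analyzed a given sequence of workloads. Durrant and Kabán [8] proved a converse to the theorem of [5]. Aggarwal, Hinneburg and Keim [1], François, Wertz and Verleysen [9], and Biau and Mason [6] studied the rate at which contrast decays and its dependence on $p$. Pestov [15] and Giannella [11] let $n$ grow with $m$. For suitably bounded densities on the cube, Giannella shows that contrast disappears when $n$ is subexponential in $m$, and that this fails when $n>(4(1+\varepsilon))^m$.

Theorem 1 optimizes over workloads and finds the sharp exponential rate for small $\varepsilon$. It also qualifies the advice of [1] to prefer small $p$. For small enough $\varepsilon$, the worst exchangeable workload loses contrast sooner in $L_1$ than the worst one does in $L_2$.

For nearly equidistant points, random binary codes give $U_p=O(\varepsilon^{-2}\ln N)$. Lee and Moharrami [13] proved that $U_1=\Omega(\ln N/(\varepsilon\ln(1/\varepsilon)))$, which is the best lower bound we know of. Theorem 5 shows that the correct exponent of $1/\varepsilon$ is $2$, and that random binary codes are off by at least a logarithm.

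For exactly equidistant points, Alon and Pudlák [3] bounded the number of points in $L_1$ by $O(m\ln m)$. See Ge, Xu and Zhou [10] for other values of $p$. A recent preprint [18] constructs $\Omega(m\sqrt{\ln\ln m})$ such points in $L_1$ for infinitely many $m$. Using those points as the alphabet of a random code would save a factor of order $\sqrt{\ln\ln(1/\varepsilon)}$ in $U_1$, for suitable $\varepsilon$. The Zipf workload saves $\ln(1/\varepsilon)$.

Several of our tools are borrowed:

- The workload of Section 3.1.1 is the usual random constant-weight code. Our contribution there is its optimality.
- Section 4.1 uses the method of types [7].
- Approximating each coordinate in low rank is an idea from [3].
- Taking entrywise powers is due to Welch [17] and Alon [2].

Lee and Moharrami also reduce to a Euclidean problem, by approximating distances to accuracy $\varepsilon$, which costs a factor $1/\varepsilon$ in dimension. Inequality (10) needs only constant accuracy.

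## 7 Conclusions

We determined the first dimension in which an exchangeable workload can make nearest neighbor queries meaningless, including the leading constant, for every finite $p\ge1$. The answer changes form at $p=2$. For $p\ge2$, sparse binary data are extremal. For $p<2$, Zipf data are extremal, and they lose contrast sooner than any workload with independent dimensions, by a factor of order $\ln(1/\varepsilon)$.

The constants are asymptotic, with $n\to\infty$ before $\varepsilon\to0$, and are not predictions for small datasets. For workloads without symmetry our answer is incomplete. Theorem 5 leaves a factor $\ln(1/\varepsilon)$ when $p<2$, the same factor that separates Alon's lower bound [2] from random constructions when $p=2$. We have not treated arbitrary workloads for $p>2$.
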